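\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\V}{\mathcal{V}^t(\hat{\tau})}
\newcommand{\Vh}{\hat{\mathcal{V}}^t(\hat{\tau})}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\bar{\lambda}}
\newcommand{\Mlo}{\underline{M}}
\newcommand{\Mhi}{\bar{M}}
\newcommand{\ind}{\mathbf{1}}

\title{An Elementary Proof of the Finite-Sample Guarantee for\\
Distributionally Robust Selection of Treatment Effect Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Distributionally Robust Metric (DRM) of Huang, Leung, Wang, Li and Wu compares estimators of the Conditional Average Treatment Effect (CATE) through worst-case expectations over Kullback--Leibler (KL) balls. Their main theorem says that these values can be estimated at rate $n^{-1/2}$. A proof must control a dual objective at a multiplier chosen from the data, and it must handle a treatment group of random size. We settle both points with one exponential moment. The error at every multiplier is dominated by the same weighted average of threshold counts, and Jensen's inequality reduces this average to a single threshold. No concentration or uniform convergence theorem is invoked. The resulting bound is explicit and implies the original one, with a better dependence on the group probability and no dependence on the upper bound for the multiplier.
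\end{abstract}

\section{Introduction}\label{sec:intro}

Personalized decisions often rest on an estimate of the \textit{Conditional Average Treatment Effect (CATE)}. Choosing among candidate estimators is difficult because each unit reveals only one of its two potential outcomes. Most selection criteria fill in the missing information with further fitted models \cite{schuler,curth,mahajan}. Huang et al.\ \cite{huang} instead replace each unobservable term of the squared error by its worst case $\V$ over a KL ball, which leads to their \textit{Distributionally Robust Metric (DRM)}.

The statistical guarantee for the DRM is Theorem 4.5 of \cite{huang}: the empirical value $\Vh$ is within order $n^{-1/2}$ of $\V$. Its proof passes through five lemmas and three sign cases. General results on empirical distribution functions shorten the argument, but they move the work into a deeper theorem. This raises a question: \textbf{\textit{How little probability does the guarantee need?}} There are two obstacles to a direct proof.

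\paragraph{\textit{Challenge 1: The multiplier depends on the sample.}}
The two values are minima of functions $\hat F(\lambda)$ and $F(\lambda)$, and the minimizer of $\hat F$ is random. A deviation bound at each fixed $\lambda$ is therefore insufficient. The proof in \cite{huang} obtains such a pointwise bound and then applies it to the supremum over $\lambda$, a step that needs a further argument.

\paragraph{\textit{Challenge 2: The group size is random.}}
The function $\hat F$ contains the logarithm of a ratio of two random sums. Treating the sums separately requires a deviation bound and a positive lower bound for each. This accounts for much of the length of the original proof.

\paragraph{Contributions.}
(1) We prove the theorem from two short lemmas, one deterministic and one probabilistic. The only probabilistic inequalities used are those of Markov and Jensen, and the whole proof is in Appendices \ref{app:average}--\ref{app:main}. (2) The bound has no unspecified constants. It improves the dependence on the group probability $u_t$ from $u_t^{-1}$ to $u_t^{-1/2}$, and it holds from a smaller sample size. (3) As a supplement, we show that the same exponential moment gives the guarantee when only the population multiplier is assumed to lie in the prescribed interval.

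\section{Background of the Finite-Sample Guarantee}\label{sec:background}

Let $(X_i,T_i,Y_i)$, $1\le i\le n$, be independent copies of a triple $(X,T,Y)$ of covariates, binary treatment and observed outcome. The estimator $\hat\tau$ is trained on separate data and is regarded as fixed. Throughout, fix a group $t\in\{0,1\}$ with $u_t:=P(T=t)>0$, a radius $\epsilon_t>0$, and a level $\delta\in(0,1)$. Put
\[
Z:=(-1)^t\,\hat\tau(X)Y,\qquad N:=\#\{i:T_i=t\}.
\]
Write $\E_t$ for expectation given $T=t$. When $N\ge1$, write $\Eh_t$ for the average over the observations with $T_i=t$. The population and empirical dual objectives are
\begin{equation}\label{eq:F}
F(\lambda):=\lambda\epsilon_t+\lambda\log\E_t\,e^{Z/\lambda},\qquad
\hat F(\lambda):=\lambda\epsilon_t+\lambda\log\Eh_t\,e^{Z/\lambda},\qquad\lambda>0.
\end{equation}
Minimizing them gives $\V$ and $\Vh$. The interpretation of $\V$ as a worst-case expectation is classical KL duality \cite{hu}, whose proof we recall in Appendix \ref{app:duality}.

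\begin{assumption}[Bounded products and multipliers]\label{ass}
The product $\hat\tau(X)Y$ lies in $[\Mlo,\Mhi]$, and the multipliers lie in $[\lo,\hi]$ with $\lo>0$, so that
\[
\V=\min_{\lo\le\lambda\le\hi}F(\lambda),\qquad
\Vh=\min_{\lo\le\lambda\le\hi}\hat F(\lambda).
\]
\end{assumption}

This is the hypothesis of \cite{huang} in the form used there. It covers minimization restricted to the interval, and also unrestricted minimization whenever both minimizers fall in the interval. Define
\[
C_{exp}:=\ind_{\{\Mhi\le0\}}\,e^{\Mhi/\hi-\Mlo/\lo}
+\ind_{\{\Mlo\le0\le\Mhi\}}\,e^{\Mhi/\lo-\Mlo/\lo}
+\ind_{\{\Mlo\ge0\}}\,e^{\Mhi/\lo-\Mlo/\hi}.
\]
Our target, Theorem 4.5 of \cite{huang}, asserts that for $n\ge2u^{-2}\log(2/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
|\Vh-\V|\le
\mathcal O\!\left(\sqrt{\frac{8\hi^2C_{exp}^2\log(2/\delta)}{nu_t^2}}\right)
+\mathcal O\!\left(\sqrt{\frac{2\hi^2\log(2/\delta)}{nu_t^2}}\right).
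\end{equation}
The group probability $u$ in the sample size condition carries no index in that statement. Section \ref{sec:establish} covers either choice.

\section{Related Work}\label{sec:related}

\paragraph{Estimation of KL-robust values.}
In robust reinforcement learning, uniformity in the multiplier has been obtained from Hoeffding's inequality and a finite cover \cite{panaganti}. The union bound introduces a logarithmic factor that is absent from \eqref{eq:target}. Si et al.\ \cite{si} obtain the rate $n^{-1/2}$ for contextual bandits under a lower bound on the reward density or mass function. Li \cite{li} treats general $\phi$-divergences with no condition on the multiplier. For the KL divergence, the worst-case sample complexity found there is exponential in the inverse accuracy, so boundedness alone cannot give a distribution-free $n^{-1/2}$ bound.

\paragraph{Concentration of empirical risk measures.}
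The closest earlier work bounds the error of a risk functional by a Lipschitz constant times a distance between distribution functions \cite{prashanth,offpolicy,liang}. Liang and Luo \cite[Section 5.1]{liang} record these constants for the entropic risk, which is the second term of $F$. Let $R=\Mhi-\Mlo$. \textbf{The Wasserstein distance} leads to a prefactor $Re^{R/\lo}$, which can exceed any fixed multiple of $\hi C_{exp}$. \textbf{The supremum distance} leads to the prefactor $\lo(e^{R/\lo}-1)$, which is also ours.

The second constant gives the shortest route to \eqref{eq:target} that we know from existing results. One conditions on the treatments, applies the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{dkw,massart}, and bounds $N$ from below. In that route, Challenge 1 is solved inside the DKW inequality. Even the short proof of that inequality by Reeve \cite{reeve} uses a reverse martingale, Doob's maximal inequality and a saddle-point lemma. Our proof keeps the integration by parts behind the Lipschitz constant, but never takes a supremum over thresholds. The DKW inequality and the separate bound on $N$ are then replaced by the three displays of Appendix \ref{app:tail}.

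\paragraph{Exponential moments.}
The devices we use are classical. Applying Jensen's inequality to the exponential moment of an average of dependent sums goes back to Hoeffding \cite[Section 5]{hoeffding}. Placing a random denominator in the exponent is standard for self-normalized sums \cite{delapena}. Our contribution is the observation that these two devices, applied to one weighted average, prove the whole guarantee.

\section{The Elementary Finite-Sample Analysis}\label{sec:main}

Section \ref{sec:average} reduces the errors at all multipliers to one random variable. Section \ref{sec:establish} bounds that variable and deduces the theorem.

\subsection{Dominating All Multipliers by One Average}\label{sec:average}

We assume $R:=\Mhi-\Mlo>0$, since otherwise $\hat F=F$. Let $U:=Z-\Mlo$ if $t=0$ and $U:=Z+\Mhi$ if $t=1$, so that $0\le U\le R$. Replacing $Z$ by $U$ in \eqref{eq:F} adds the same constant to $F$ and $\hat F$. We make this replacement in the proofs, which removes all sign cases.

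For a threshold $s\in[0,R]$, consider the centered count
\[
S(s):=\sum_{i:\,T_i=t}\big(\ind_{\{U_i>s\}}-P(U>s\mid T=t)\big).
\]
We average its absolute value against a deterministic probability measure $\mu$ on $[0,R]$:
\begin{equation}\label{eq:D}
K:=\int_0^Re^{s/\lo}\,ds=\lo\big(e^{R/\lo}-1\big),\qquad
\mu(ds):=\frac{e^{s/\lo}}{K}\,ds,\qquad
D:=\int|S(s)|\,\mu(ds).
\end{equation}

\begin{lemma}\label{lem:average}
If $N\ge1$, then $|\hat F(\lambda)-F(\lambda)|\le KD/N$ for every $\lambda\ge\lo$.
\end{lemma}

Appendix \ref{app:average} contains the proof. The lemma holds sample by sample, and $D$ does not involve $\lambda$. This resolves Challenge 1.

\subsection{Establishing the Guarantee}\label{sec:establish}

\paragraph{Step 1: Comparing the average with the group size.}
To resolve Challenge 2, we compare $D$ with $N$ directly, without estimating either one separately.

\begin{lemma}\label{lem:tail}
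For $0<x\le1$, we have $P(D\ge xN)\le2e^{-nu_tx^2/2}$.
\end{lemma}

Appendix \ref{app:tail} contains the proof. The event in the lemma includes $\{N=0\}$, so an empty group needs no separate treatment.

\paragraph{Step 2: Passing to the minimum.}
Two functions that are uniformly close have close minima, and the main result follows.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $n\ge2u_t^{-1}\log(2/\delta)$. With probability at least $1-\delta$, we have $N\ge1$ and
\begin{equation}\label{eq:main}
|\Vh-\V|\le\sup_{\lambda\ge\lo}|\hat F(\lambda)-F(\lambda)|
\le K\sqrt{\frac{2\log(2/\delta)}{nu_t}}.
\end{equation}
Moreover $K\le\hi C_{exp}$. Hence \eqref{eq:target} holds with its first term alone and with implied constant $1/2$.
\end{theorem}

Appendix \ref{app:main} contains the proof.

\paragraph{Discussion on the sample size.}
The condition $n\ge2u^{-2}\log(2/\delta)$ of \cite{huang} implies ours if $u=u_t$ or $u=\min\{u_0,u_1\}$. Nothing is lost if $u$ refers to the other group. Indeed, when our condition fails, the square root in \eqref{eq:main} exceeds $1$. Since $D\le N$, Lemma \ref{lem:average} then gives \eqref{eq:main} for every sample on which $\Vh$ is defined. To treat both groups on one event, replace $\delta$ by $\delta/2$. As $\log(4/\delta)\le2\log(2/\delta)$, the implied constant in \eqref{eq:target} stays below $1$.

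\paragraph{Discussion on the multiplier.}
One may prefer to assume nothing about the empirical minimizer, which is random. The next result shows that an assumption on the population minimizer is enough. It is not used in Theorem \ref{thm:main}.

\begin{proposition}\label{prop:population}
Suppose that $\hat\tau(X)Y\in[\Mlo,\Mhi]$ and that $F$ attains its minimum over $(0,\infty)$ at $\lambda_*$. Put $K_*:=\lambda_*e^{R/\lambda_*}$ and let $n\ge2u_t^{-1}\log(2/\delta)$. With probability at least $1-\delta$, we have $N\ge1$ and
\[
\Big|\inf_{\lambda>0}\hat F(\lambda)-F(\lambda_*)\Big|
\le K_*\sqrt{\frac{2\log(3/\delta)}{nu_t}}.
\]
\end{proposition}

Appendix \ref{app:population} contains the proof. If $\lambda_*\in[\lo,\hi]$, then $K_*\le\hi e^{R/\lo}\le\hi C_{exp}$. Since $\log(3/\delta)\le2\log(2/\delta)$, the bound \eqref{eq:target} holds under this reading of the hypothesis as well.

\section{Conclusion}

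The finite-sample guarantee for the DRM follows from one integral identity and one exponential moment. The dual objective depends on the empirical distribution function only through integrals whose weights share a common upper bound. A weighted average of the threshold errors therefore controls every multiplier, and Jensen's inequality controls the average.

\paragraph{Limitations and future work.}
We chose the numerical constant for ease of proof. For large $nu_t$, the DKW route gives a bound smaller by a factor of about two. As in \cite{huang}, the product $\hat\tau(X)Y$ must be bounded and the constant is exponential in $R/\lo$. We do not claim that the exponent is optimal. Using the actual variance at each threshold is a natural way to try to reduce it.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:average}}\label{app:average}
\begin{proof}
Both $\E_te^{U/\lambda}$ and $\Eh_te^{U/\lambda}$ lie in $[1,\infty)$, where the logarithm is $1$-Lipschitz. Also,
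$\lambda e^{U/\lambda}=\lambda+\int_0^Re^{s/\lambda}\ind_{\{U>s\}}\,ds$.
Hence, for $\lambda\ge\lo$,
\[
|\hat F(\lambda)-F(\lambda)|
\le\lambda\big|\Eh_te^{U/\lambda}-\E_te^{U/\lambda}\big|
=\frac1N\left|\int_0^Re^{s/\lambda}S(s)\,ds\right|
\le\frac1N\int_0^Re^{s/\lo}|S(s)|\,ds
=\frac{KD}{N}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}
\begin{proof}
Let $\xi$ be a function of one observation such that $\xi\le1$, $\E_t\xi=0$ and $\E_t\xi^2\le1/4$. Since $e^y\le1+y+y^2$ for $y\le1$,
\[
\E_t\,e^{x\xi-x^2}\le(1+x^2/4)\,e^{-x^2}\le e^{-3x^2/4}\le1-x^2/2.
\]
The last inequality holds at $x^2=0$ and $x^2=1$, and in between by convexity in $x^2$. By independence of the observations,
\begin{equation}\label{eq:mgf}
\E\exp\Big(x\sum_{i:\,T_i=t}\xi_i-x^2N\Big)
=\big(1-u_t+u_t\,\E_te^{x\xi-x^2}\big)^n
\le e^{-nu_tx^2/2}.
\end{equation}
For each $s$, this applies to $\xi=\pm\big(\ind_{\{U>s\}}-P(U>s\mid T=t)\big)$, for which the sum is $\pm S(s)$. Markov's inequality, Jensen's inequality for $\mu$, and $e^{|y|}\le e^y+e^{-y}$ now give
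\[
P(D\ge xN)\le\E\,e^{xD-x^2N}
\le\int\E\,e^{x|S(s)|-x^2N}\,\mu(ds)
\le2e^{-nu_tx^2/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Take $x=\sqrt{2\log(2/\delta)/(nu_t)}\le1$. By Lemma \ref{lem:tail}, $D<xN$ with probability at least $1-\delta$. On this event $N\ge1$, and Lemma \ref{lem:average} gives $|\hat F-F|\le Kx$ on $[\lo,\infty)$. Since $|\min\hat F-\min F|\le\sup|\hat F-F|$ over $[\lo,\hi]$, we obtain \eqref{eq:main}.

At least one indicator in $C_{exp}$ equals $1$. The exponent attached to it is at least $R/\lo$, because $\Mhi/\hi\ge\Mhi/\lo$ when $\Mhi\le0$, and $\Mlo/\hi\le\Mlo/\lo$ when $\Mlo\ge0$. Thus $K\le\lo e^{R/\lo}\le\hi C_{exp}$. Together with $u_t\ge u_t^2$, this gives \eqref{eq:target}.
\end{proof}

\section{Additional Materials}

\subsection{Proof of Proposition \ref{prop:population}}\label{app:population}

Below $\lambda_*$ we bound $\hat F$ by its tangent at $\lambda_*$, a familiar device in stochastic programming \cite{guigues}. The variance estimate is the Bhatia--Davis inequality \cite{bhatia}, whose one-line proof is included.

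\begin{proof}
Work with $U$ in place of $Z$, and put $v=F(\lambda_*)$ and $x=\sqrt{2\log(3/\delta)/(nu_t)}$. Both objectives lie between $0$ and $R+\lambda\epsilon_t$, so both infima lie in $[0,R]$. If $x>1$, the claim follows from $R\le K_*$ and $P(N=0)\le e^{-nu_t}\le\delta$. Assume now that $x\le1$.

Differentiating \eqref{eq:F} gives
\begin{equation}\label{eq:tangent}
F(\lambda)-\lambda F'(\lambda)=\frac{\E_t[Ue^{U/\lambda}]}{\E_t\,e^{U/\lambda}},
\end{equation}
and likewise for $\hat F$ with $\Eh_t$. Since $F'(\lambda_*)=0$, the variable $\xi:=(v-U)e^{U/\lambda_*}/K_*$ satisfies $\E_t\xi=0$. With $a:=(R-v)/\lambda_*\ge0$, we have
\[
-a\le\xi\le e^{-a-1}<1.
\]
The lower bound uses $U\le R$, and the upper bound holds because $(v-z)e^{z/\lambda_*}$ is largest at $z=v-\lambda_*$. Taking expectations in $(\xi+a)(e^{-a-1}-\xi)\ge0$ gives $\E_t\xi^2\le ae^{-a-1}\le e^{-2}<1/4$.

Apply Markov's inequality to \eqref{eq:mgf} with this $\xi$, and apply Lemmas \ref{lem:average} and \ref{lem:tail} with $\lo=\lambda_*$. Outside an event of probability at most $3e^{-nu_tx^2/2}=\delta$,
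\[
N\ge1,\qquad\Eh_t\xi<x,\qquad|\hat F-F|\le K_*x\ \text{ on }[\lambda_*,\infty).
\]
In particular $\hat F(\lambda_*)\le v+K_*x$, and $\hat F\ge v-K_*x$ on $[\lambda_*,\infty)$.

The function $\hat F$ is convex, since $\lambda^3\hat F''(\lambda)$ is the variance of $U$ under empirical weights proportional to $e^{U_i/\lambda}$. It therefore lies above its tangent line at $\lambda_*$. At $\lambda_*$, this line has value $\hat F(\lambda_*)\ge v-K_*x$. At $0$, by the empirical form of \eqref{eq:tangent}, it has value
\[
v-\frac{K_*\,\Eh_t\xi}{\Eh_t\,e^{U/\lambda_*}}\ge v-K_*x,
\]
because the denominator is at least $1$. Hence $\hat F\ge v-K_*x$ on $(0,\lambda_*]$ as well.
\end{proof}

\subsection{The Worst-Case Interpretation}\label{app:duality}

Let $P_t$ be the population law given $T=t$. Theorem 4.4 of \cite{huang}, which is taken from Hu and Hong \cite{hu}, rests on the identity
\[
\sup\{\E^QZ:\ D_{KL}(Q\|P_t)\le\epsilon_t\}=\inf_{\lambda>0}F(\lambda).
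\]
For completeness, we recall the classical argument by exponential tilting.

\begin{proof}
Let $Q_\lambda$ have density $e^{Z/\lambda}/\E_te^{Z/\lambda}$ with respect to $P_t$. Whenever $D_{KL}(Q\|P_t)<\infty$,
\[
\E^QZ=F(\lambda)-\lambda\big(\epsilon_t-D_{KL}(Q\|P_t)\big)-\lambda D_{KL}(Q\|Q_\lambda).
\]
So the supremum is at most $\inf F$. The function $d(\lambda):=D_{KL}(Q_\lambda\|P_t)$ is continuous and satisfies $0\le d(\lambda)\le R/\lambda$. If $d(\lambda)=\epsilon_t$ for some $\lambda$, then $Q_\lambda$ is feasible and $\E^{Q_\lambda}Z=F(\lambda)$, which gives equality. Otherwise $d<\epsilon_t$ everywhere. Then every $Q_\lambda$ is feasible and $\E^{Q_\lambda}Z\ge\inf F-\lambda\epsilon_t$, and equality follows by letting $\lambda\downarrow0$.
\end{proof}

\end{document}
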